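\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\D}{\mathcal{D}}
\newcommand{\Di}{\mathcal{D}^{\backslash i}}
\newcommand{\tD}{\tilde{\mathcal{D}}}
\newcommand{\tDi}{\tilde{\mathcal{D}}^{\backslash i}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\uu}{\bm{u}}
\newcommand{\bth}{\bm{\theta}}

\title{Stacking and stability: a sum, not a product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stacking trains a combiner on the predictions of several base models. The main result of Arsov, Pavlovski, and Kocarev bounds its hypothesis stability by the product of the stabilities of the combiner and the base models. That bound is false, so we cannot give a simpler proof of it. We give a disproof of a few lines, which extends to bag-stacking and dag-stacking. We also show that components of hypothesis stability at most $2/m$ under every distribution, where $m$ is the sample size, can form a stack of stability $1$. We then give a short proof of a corrected theorem: the stability of a stack differs from that of its combiner by at most a sum over the base models. It holds for arbitrary binary classifiers, and the resulting upper bound is attained up to a second-order term.
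\end{abstract}

\section{Introduction}
\label{sec:intro}

Stacked generalization, or stacking~\citep{wolpert}, treats the outputs of several predictors as features for a further learning algorithm, the combiner. Bag-stacking and dag-stacking~\citep{ting} fit those predictors to resampled data, as bagging does~\citep{breiman}. Since stability yields generalization bounds~\citep{bousquet}, it is natural to ask how the stability of such an ensemble depends on the stability of its parts.

Arsov, Pavlovski, and Kocarev~\citep[Sec.~5.1]{arsov} answer with the \emph{product bound}
\begin{equation}
\text{hypothesis stability of stacking}\ \le\ \beta(g)\prod_{t=1}^T\beta(f^{(t)}),
\label{eq:product}
\end{equation}
where $g$ is the combiner, $f^{(1)},\dots,f^{(T)}$ are the base algorithms, and $\beta$ denotes hypothesis stability for the classification loss. Our aim was to simplify the proof of~\eqref{eq:product}. This cannot be done, because the statement is false. The positive result below is a different statement, and it does not imply~\eqref{eq:product}. Our contributions are as follows:

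\begin{itemize}
\item we refute~\eqref{eq:product} (Theorem~\ref{thm:false}), its stated application to nearest neighbors with a ridge combiner (Example~\ref{ex:false}), and its resampled versions (Section~\ref{sec:bag});
\item we show that small hypothesis stabilities of the components do not make a stack stable (Proposition~\ref{prop:nogo}), and that no algorithm able to detect the bias of a coin has stability $o(1/m)$ uniformly over distributions (Proposition~\ref{prop:barrier});
\item we prove an additive bound (Theorem~\ref{thm:sum}), show that it is sharp to first order (Proposition~\ref{prop:sharp}), and extend it to resampling (Proposition~\ref{prop:bag}).
\end{itemize}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:stack} defines the ensembles. Section~\ref{sec:related} defines the stability measures and credits earlier work. All results are proved in Section~\ref{sec:main}, without appeal to outside theorems, and Section~\ref{sec:conclusion} sums up.

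\section{Notation and Prerequisites}
\label{sec:notation}

Inputs lie in a space $\mathcal{X}$ and labels in $\mathcal{Y}=\{-1,+1\}$. The training set $\D=(z_1,\dots,z_m)$, with $z_j=(\x_j,y_j)$ and $m\ge2$, and the test example $z=(\x,y)$ are drawn i.i.d.\ from a distribution $P$. Deleting $z_i$ leaves $\Di$. An algorithm $f$ trained on $\D$ returns a classifier $f_{\D}:\mathcal{X}\to\mathcal{Y}$. All maps are measurable, $I(\cdot)$ is an indicator, and $\bm{1}$ is the all-ones vector.

An algorithm may use a random seed. The seed is independent of the data and is kept when an example is deleted. Unless a subscript says otherwise, $\PP$ and $\EE$ refer to all the randomness present.

As in~\citep[Sec.~5.1]{arsov}, the loss is $\ell(f,z)=I(f(\x)\ne y)$. With two labels,
\begin{equation}
|\ell(f,z)-\ell(f',z)|=I(f(\x)\ne f'(\x)).
\label{eq:loss}
\end{equation}

\section{Combining Predictors: Stacking and Its Variants}
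\label{sec:stack}

Given $T\ge2$ base algorithms, form the feature map and the second-level training set
\[
\phi_{\D}(\x)=\bigl(f^{(1)}_{\D}(\x),\dots,f^{(T)}_{\D}(\x)\bigr),
\qquad
\tD=\bigl((\phi_{\D}(\x_j),y_j)\bigr)_{j=1}^m .
\]
We call the elements of $\tD$ \emph{rows}. The stacked classifier is
\[
F_{\D}(\x)=g_{\tD}(\phi_{\D}(\x)).
\]
The seed $r$ of the combiner, if it has one, is independent of everything else.

In \emph{bag-stacking} each base model is trained on a bootstrap replicate of $\D$. In \emph{dag-stacking} each is trained on a uniformly random subsample of size $p$. In both, the combiner receives all $m$ rows. Deleting $z_i$ removes row $i$ and every copy of $z_i$ in the replicates, which are otherwise unchanged.

\section{Related work: measures of stability}
\label{sec:related}

Stability analysis goes back to the study of local rules by Rogers and Wagner~\citep{rogers} and Devroye and Wagner~\citep{devroye}. We use the definition in~\citep{bousquet,elisseeff}, with the smallest admissible constant.

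\begin{definition}\textbf{(Hypothesis stability)}
The hypothesis stability of $f$ under $P$ is
\[
\beta(f)=\max_i\EE\bigl|\ell(f_{\D},z)-\ell(f_{\Di},z)\bigr|
=\max_i\PP\bigl[f_{\D}(\x)\ne f_{\Di}(\x)\bigr],
\]
where the second equality is~\eqref{eq:loss}. For the combiner we measure it on the data that the combiner receives:
\[
\beta(g)=\max_i\PP\bigl[g_{\tD}(\phi_{\D}(\x))\ne g_{\tDi}(\phi_{\D}(\x))\bigr].
\]
Here $\tDi$ is $\tD$ with row $i$ deleted and the other rows untouched.
\end{definition}

The hypothesis stability of stacking is $\beta(F)$, for which both levels are retrained. In~\citep{arsov} the left side of~\eqref{eq:product} is written as $\EE|\ell(g_{\tD},\tilde z)-\ell(g_{\tDi},\tilde z)|$ with $\tilde z=(\phi_{\D}(\x),y)$. This notation can also be read as keeping the old test features, the old training features, or both. Theorem~\ref{thm:false} covers all these readings. The corrected bound needs two more quantities.

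\begin{definition}\textbf{(In-sample influence and row sensitivity)}
For a base algorithm $f$ and a combiner $g$, let
\[
\kappa(f)=\max_i\sum_{j\ne i}\PP\bigl[f_{\D}(\x_j)\ne f_{\Di}(\x_j)\bigr],
\qquad
\rho=\max_{S,S',\uu}\PP_r\bigl[g_S(\uu)\ne g_{S'}(\uu)\bigr],
\]
where $\uu\in\mathcal{Y}^T$ and $S,S'$ are lists of $m-1$ rows that differ in one row.
\end{definition}

Thus $\kappa$ is the expected number of retained training points whose prediction a deletion changes. It is in the spirit of the distinction between in-sample and out-of-sample stability made by Barber et al.~\citep{jackknife}. The number $\rho$ is a form of uniform stability~\citep{bousquet,elisseeff}. It is always at most $1$. For a deterministic classifier it is $0$ or $1$ (compare~\citep{kutin}), while a random threshold can make it $O(1/m)$.

The closest antecedent of our positive result is the analysis of two-stage kernel learning by Cortes, Mohri, and Rostamizadeh~\citep[Sec.~4.3]{cortes}, which also splits a perturbation between two stages. Changing rows one at a time is the usual argument for group privacy~\citep{dwork}. Foster et al.~\citep{foster} prove generalization bounds for two-stage methods, including bagging with learned weights. The stabilizing effect of averaging is established in~\citep{elisseeff,soloff,samworth}. Eaton et al.~\citep{eaton} bound the disagreement of two independently trained stacks, which is a different quantity from ours. We know of no earlier refutation of~\eqref{eq:product}.

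\section{Stability analysis of stacking, bag-stacking and dag-stacking: what fails and what holds?}
\label{sec:main}

We treat stacking first and its resampled variants next. We then ask how much stability a combiner can add.

\subsection{Stability of stacking}

\subsubsection{Why does the product bound fail?}

Let the \emph{maximum rule} return the constant classifier $+1$ if some training label is $+1$, and the constant $-1$ otherwise.

\begin{theorem}\textup{\textbf{(The product bound is false)}}
\label{thm:false}
Let $m,T\ge2$, let $\PP[y=+1]=1/m$, and use the maximum rule as the combiner and as every base algorithm. Put $b=\frac1m(1-\frac1m)^{m-1}$. Then the left side of~\eqref{eq:product} equals $b$, whichever features are recomputed after the deletion, and the right side equals $b^{T+1}<b$.
\end{theorem}

\begin{proof}
Deleting $z_i$ changes the output of the maximum rule exactly when $y_i$ is the only positive label. This event has probability $b\in(0,1)$. The rows of $\tD$ carry the same labels as $\D$, and the rule ignores features. Hence each base model, the combiner, and the whole stack change on exactly this event.
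\end{proof}

The failure does not come from using distribution-specific constants. If $\PP[y=+1]=q$, the maximum rule has stability $q(1-q)^{m-1}$, which is largest at $q=1/m$. So $b$ is a valid constant for every distribution. The rounder constant $1/m$ does not help either, since $b\ge1/(em)>m^{-T-1}$.

The derivation in~\citep[Sec.~5.1]{arsov} multiplies the stability inequalities of the components. This correctly bounds a product of expected loss differences. The next step replaces that product by the expected loss difference of the stack, and this step is invalid. Even if the components changed independently, the product would be the probability that \emph{all} of them change, whereas one change can suffice to alter the stack.

The bound also fails for standard algorithms.

\begin{example}\textbf{(Nearest neighbors with a ridge combiner)}
\label{ex:false}
For $\lambda>0$ and a list of rows $S$, let
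\begin{equation}
\bth_S=\operatorname*{arg\,min}_{\bth\in\mathbb{R}^T}\ \sum_{(\uu,y)\in S}(\bth^\top\uu-y)^2+m\lambda\|\bth\|^2,
\label{eq:ridge}
\end{equation}
and let $g_S(\uu)=\operatorname{sign}(\bth_S^\top\uu)$. For three nearest-neighbor rules with $k_1,k_2,k_3$ neighbors and a ridge combiner, the bound asserted in~\citep[Sec.~5.1]{arsov} is $k_1k_2k_3/(\lambda m^4)$.

Take $k_1=k_2=k_3=\lambda=1$, inputs uniform on $[0,1]$, and fair labels independent of the inputs. Each training input is its own nearest neighbor, so almost surely the rows are $(y_j\bm{1},y_j)$. With $n\ge1$ such rows, $\bth_S=\frac{n}{3n+m}\bm{1}$. The stack therefore coincides with the $1$-NN rule, both on $\D$ and on $\Di$. Its prediction changes exactly when $\x_i$ is nearest to $\x$ and the second nearest input has the opposite label. Hence $\beta(F)=1/(2m)>1/m^4$.
\end{example}

One might try to replace the product by the sum of the same stabilities. That fails too, as does every bound, independent of $m$, that tends to zero with those stabilities. The construction uses the known fact that leave-one-out stability is sensitive to dependence on the sample size (see~\citep[Sec.~2]{lei}).

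\begin{proposition}\textup{\textbf{(Stable components, unstable stack)}}
\label{prop:nogo}
On $\mathcal{X}=[0,1]$ there are deterministic, order-invariant base algorithms and a combiner with the following properties for every $m\ge2$.
\begin{enumerate}
\item[(i)] On i.i.d.\ data from any distribution, each has hypothesis stability at most $2/m$.
\item[(ii)] If the inputs are uniform, then $\beta(g)=\beta(f^{(1)})=\dots=\beta(f^{(T)})=0$ and $\beta(F)=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each base model predicts $-1$ at $\x$ if its training set has odd size, its training inputs are distinct, and $\x$ is one of them. Otherwise it predicts $+1$. The combiner returns the constant classifier equal to the largest first feature among its rows.

(i) The combiner is the maximum rule applied to a feature, so its stability is at most $1/m$. For a base algorithm, let $n$ be the odd member of $\{m-1,m\}$. The model trained at the other size is constantly $+1$. A disagreement therefore means that, among the $n$ training inputs and the test input, exactly one pair coincides and that pair contains the test input. The $\binom{n+1}{2}$ events ``this pair is the only one that coincides'' are disjoint and equally likely, and $n$ of them involve the test input. The disagreement probability is thus at most $n/\binom{n+1}{2}=2/(n+1)\le2/m$.

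(ii) Almost surely all inputs, including the test input, are distinct. Hence $\beta(f^{(t)})=0$. After training on $n$ examples, every feature in every row equals $(-1)^n$. Deleting one row leaves the maximum unchanged, so $\beta(g)=0$. However, $F_{\D}\equiv(-1)^m$ and $F_{\Di}\equiv(-1)^{m-1}$.
\end{proof}

\subsubsection{What replaces the product bound?}

In Proposition~\ref{prop:nogo}, one deletion rewrites every row of the combiner's training set, and the hypothesis stabilities of the components do not register this. Counting the rewritten rows gives a valid bound.

\begin{theorem}\textup{\textbf{(Additive bound for stacking)}}
\label{thm:sum}
For every distribution, all base algorithms, and every combiner,
\begin{equation}
|\beta(F)-\beta(g)|\ \le\ \sum_{t=1}^T\Bigl(\beta(f^{(t)})+\rho\,\kappa(f^{(t)})\Bigr).
\label{eq:sum}
\end{equation}
\end{theorem}

\begin{proof}
Fix $i$. Write $\phi=\phi_{\D}$, $\phi'=\phi_{\Di}$, and $S'=((\phi'(\x_j),y_j))_{j\ne i}$. We pass from $a_0=F_{\D}(\x)$ to $a_3=F_{\Di}(\x)$ by deleting row $i$, updating the other rows, and updating the test features:
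\[
a_0=g_{\tD}(\phi(\x)),\quad
a_1=g_{\tDi}(\phi(\x)),\quad
a_2=g_{S'}(\phi(\x)),\quad
a_3=g_{S'}(\phi'(\x)).
\]
Let $K$ be the number of rows in which $\tDi$ and $S'$ differ. A row differs only if one of its $T$ features does, so $\EE K\le\sum_t\kappa(f^{(t)})$. Condition on everything except $r$ and replace these rows one at a time. Each replacement changes the prediction at $\phi(\x)$ with probability at most $\rho$, so $\PP[a_1\ne a_2]\le\rho\,\EE K$. Also
\[
\PP[a_2\ne a_3]\le\PP[\phi(\x)\ne\phi'(\x)]\le\sum_t\beta(f^{(t)}).
\]
Consequently
\[
\bigl|\PP[a_0\ne a_3]-\PP[a_0\ne a_1]\bigr|
\le\PP[a_1\ne a_3]
\le\sum_t\Bigl(\beta(f^{(t)})+\rho\,\kappa(f^{(t)})\Bigr).
\]
The maxima over $i$ of the two probabilities on the left are $\beta(F)$ and $\beta(g)$.
\end{proof}

The upper bound on $\beta(F)$ is sharp to first order, in all its terms at once.

\begin{proposition}\textup{\textbf{(Sharpness)}}
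\label{prop:sharp}
Let $b_1,\dots,b_T\ge0$ have sum $s\le1$, and let the integers $k_1,\dots,k_T\ge0$ have sum $K\le m-1$. Let $c,\rho_0\ge0$ satisfy $c+\rho_0\max(K,1)\le1$, and put $a=c+\rho_0K$. There is a stack with $\beta(f^{(t)})=b_t$, $\kappa(f^{(t)})=k_t$, $\beta(g)=c$, and $\rho=\rho_0$ for which
\[
\beta(F)=a+s-as .
\]
For this stack, Theorem~\ref{thm:sum} gives $\beta(F)\le a+s$.
\end{proposition}

\begin{proof}
Let the inputs be uniform on $[0,1]$. Choose disjoint intervals $U_t\subseteq[0,1]$ of lengths $b_t$ and disjoint sets $J_t\subseteq\{1,\dots,m-1\}$ of sizes $k_t$. On $m$ examples, $f^{(t)}$ returns the constant $+1$. On $m-1$ examples, it predicts $-1$ exactly at the training inputs whose rank lies in $J_t$ and at the points of $U_t$ that are not training inputs. Then $\beta(f^{(t)})=b_t$ and $\kappa(f^{(t)})=k_t$.

Let $N(S)$ count the rows of $S$ whose feature vector is not $\bm{1}$, and let $r$ be uniform on $[0,1]$. Set $g_S(\uu)=-1$ exactly when
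\[
\uu\ne\bm{1}\quad\text{or}\quad r<c\,(m-|S|)+\rho_0N(S).
\]
Since $\phi_{\D}\equiv\bm{1}$, we have $\beta(g)=c$ and $F_{\D}\equiv+1$. Replacing a row changes $N$ by at most one, so $\rho\le\rho_0$, and the step from $N=0$ to $N=1$ gives equality. After retraining on $\Di$, we have $N=K$ almost surely. Up to a null event, $F_{\Di}(\x)=-1$ therefore holds exactly when $\x\in\bigcup_tU_t$ or $r<a$. These events are independent and have probabilities $s$ and $a$.
\end{proof}

\begin{example}\textbf{(A valid bound for nearest neighbors and ridge)}
\label{ex:true}
Suppose the inputs have a density on $\mathbb{R}^d$, so that distance ties have probability zero. Let $f^{(t)}$ be the $k_t$-NN rule, with $k_t<m$ odd. Let the combiner predict $+1$ exactly when $\bth_S^\top\uu\ge r$, where $\bth_S$ is given by~\eqref{eq:ridge} and the threshold $r$ is uniform on $[-1,1]$. We show that
\begin{equation}
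\beta(F)\le\frac1m\sum_{t=1}^Tk_t+\eta\Bigl(\frac12+\sum_{t=1}^T(k_t-1)\Bigr),
\qquad
\eta=\frac{T\bigl(1+\sqrt{T/\lambda}\bigr)}{\lambda m}.
\label{eq:knn}
\end{equation}
The component estimates follow the standard arguments of~\citep{devroye,bousquet}.

Deleting $z_i$ affects $f^{(t)}$ at $\x$ only if $\x_i$ is among the $k_t$ nearest inputs. By symmetry, $\beta(f^{(t)})\le k_t/m$. It affects $f^{(t)}$ at $\x_j$, $j\ne i$, only if $\x_i$ is among the $k_t-1$ nearest of the other $m-1$ inputs. Summing over $j$ gives $\kappa(f^{(t)})\le k_t-1$.

For $|S|\le m$, comparing the objective in~\eqref{eq:ridge} with its value at $\bm{0}$ gives $\|\bth_S\|\le\lambda^{-1/2}$. Let $S^-$ be $S$ without a row $(\uu,y)$. Subtracting the two normal equations gives
\[
\Bigl(m\lambda\,\mathrm{Id}+\sum_{(\bm{v},y')\in S^-}\bm{v}\bm{v}^\top\Bigr)(\bth_S-\bth_{S^-})=(y-\bth_S^\top\uu)\,\uu .
\]
The matrix has all eigenvalues at least $m\lambda$, and every feature vector has norm $\sqrt T$. So a deletion moves any score by at most $\eta$, and the score crosses $r$ with probability at most $\eta/2$. Hence $\beta(g)\le\eta/2$. Two lists that differ in one row agree once it is deleted, so $\rho\le\eta$. Theorem~\ref{thm:sum} now gives~\eqref{eq:knn}.
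\end{example}

\subsection{Stability of bag-stacking and dag-stacking}
\label{sec:bag}

\subsubsection{Does resampling restore the product bound?}

It does not. In~\citep[Sec.~5.2]{arsov}, the right side of~\eqref{eq:product} is multiplied by a further probability. Take the algorithms and distribution of Theorem~\ref{thm:false} and resample the base training sets. The combiner still sees every label, so $\beta(F)=\beta(g)=b$.

A base model changes only if $i$ is the only index in its replicate with a positive label. As $i$ varies, these $m$ events are disjoint and equally likely, so $\beta(f^{(t)})\le1/m$. The asserted upper bound is therefore at most $b\,m^{-T}<b$.

\subsubsection{What does resampling change?}

Resampling acts on the base-model terms in~\eqref{eq:sum}. Suppose that model $t$ is trained on the examples indexed by a nonempty random set $R_t\subseteq\{1,\dots,m\}$. Assume that $R_t$ is independent of the data and the algorithms' seeds, and is uniform given its size $p_t$. This covers dag-stacking, where $p_t=p$. It also covers bag-stacking with base algorithms that ignore repeated draws, where $R_t$ is the set of distinct indices drawn. Write $\beta_{t,p}$ and $\kappa_{t,p}$ for the values of $\beta$ and $\kappa$ when base algorithm $t$ is run on $p$ i.i.d.\ examples.

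\begin{proposition}\textup{\textbf{(Additive bound under resampling)}}
\label{prop:bag}
In this setting,
\[
|\beta(F)-\beta(g)|\le\sum_{t=1}^T\EE\left[\frac{p_t}{m}\Bigl(\bigl(1+\rho\,(m-p_t)\bigr)\beta_{t,p_t}+\rho\,\kappa_{t,p_t}\Bigr)\right].
\]
\end{proposition}

\begin{proof}
Condition on $R_t$. If $i\notin R_t$, model $t$ does not change. If $i\in R_t$, it loses one of $p_t$ i.i.d.\ examples. The test input and the $m-p_t$ inputs outside $R_t$ are independent of those examples, so the prediction at each changes with probability at most $\beta_{t,p_t}$. The expected number of changes at the retained inputs in $R_t$ is at most $\kappa_{t,p_t}$. Since $\PP[i\in R_t\mid p_t]=p_t/m$, the resampled model satisfies
\[
\beta(f^{(t)})\le\EE\Bigl[\frac{p_t}{m}\beta_{t,p_t}\Bigr],
\qquad
\kappa(f^{(t)})\le\EE\Bigl[\frac{p_t}{m}\bigl((m-p_t)\beta_{t,p_t}+\kappa_{t,p_t}\bigr)\Bigr].
\]
The proof of Theorem~\ref{thm:sum} applies unchanged, because $r$ is independent of the resampling. Substituting these estimates into~\eqref{eq:sum} proves the claim.
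\end{proof}

\subsection{Can a combiner improve stability by a factor of $1/m$?}

In~\citep[Sec.~5.3]{arsov}, adding a combiner is said to multiply the stability bounds for bagging and subbagging by $\beta(g)$. Those bounds are constant multiples of averages of $k\gamma_k/m$, where $\gamma_k$ is the base stability at sample size $k$. For the maximum rule $k\gamma_k\le1$, so the assertion would give $b=O(b/m)$, which is false.

More generally, a distribution-free rate of $o(1/m)$ is incompatible with learning even the bias of a coin. The proof uses the differentiation idea behind the Margulis--Russo formula~\citep{russo}.

\begin{proposition}\textup{\textbf{(The rate $1/m$ is a barrier)}}
\label{prop:barrier}
Fix an input distribution. Under $P_q$, let the label be independent of the input and equal to $+1$ with probability $q$. For any algorithm $F$, let $h(q)=\PP[F_{\D}(\x)=+1]$ and let $\beta_q(F)$ be its hypothesis stability, both under $P_q$. Then
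\[
\sup_{1/4\le q\le3/4}\beta_q(F)\ \ge\ \frac{|h(3/4)-h(1/4)|}{2m}.
\]
\end{proposition}

\begin{proof}
If each $y_i$ is given its own bias, then $\PP[F_{\D}(\x)=+1]$ is affine in each bias. By the chain rule, $h'(q)=\sum_i\Delta_i$, where
\[
\Delta_i=\PP[F_{\D}(\x)=+1\mid y_i=+1]-\PP[F_{\D}(\x)=+1\mid y_i=-1].
\]
Put $d_\pm=\PP[F_{\D}(\x)\ne F_{\Di}(\x)\mid y_i=\pm1]$. The prediction $F_{\Di}(\x)$ is independent of $y_i$. So the two terms of $\Delta_i$ lie within $d_+$ and $d_-$, respectively, of $\PP[F_{\Di}(\x)=+1]$. For $q\in[1/4,3/4]$ this gives
\[
|\Delta_i|\le d_++d_-\le4\bigl(qd_++(1-q)d_-\bigr)\le4\beta_q(F).
\]
Now integrate $|h'(q)|\le4m\beta_q(F)$ over $[1/4,3/4]$.
\end{proof}

For the stack of Example~\ref{ex:true} with all $k_t=1$, the score is $T/(T+\lambda)$ times the $1$-NN prediction. Thus $h(3/4)-h(1/4)=T/(2(T+\lambda))$, and the order $1/m$ in~\eqref{eq:knn} cannot be improved.

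\section{Conclusion}
\label{sec:conclusion}

The product bound for the hypothesis stability of stacking is false, with or without resampling, and components that are stable in this sense can form a completely unstable stack. Deleting an example removes one row of the combiner's data, rewrites other rows, and changes the test features. Adding these three effects gives a bound that holds for all binary classifiers and is sharp to first order. We have not treated real-valued base predictions, for which counting changed rows is too crude to be useful.

\begin{thebibliography}{99}

\bibitem{wolpert} D.~H. Wolpert. Stacked generalization. \emph{Neural Networks}, 5:241--259, 1992.

\bibitem{ting} K.~M. Ting and I.~H. Witten. Stacking bagged and dagged models. In \emph{ICML}, 1997.

\bibitem{breiman} L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24:123--140, 1996.

\bibitem{bousquet} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.

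\bibitem{arsov} N.~Arsov, M.~Pavlovski, and L.~Kocarev. Stacking and stability. arXiv:1901.09134, 2019.

\bibitem{rogers} W.~H. Rogers and T.~J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Annals of Statistics}, 6:506--514, 1978.

\bibitem{devroye} L.~Devroye and T.~J. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. \emph{IEEE Transactions on Information Theory}, 25:202--207, 1979.

\bibitem{elisseeff} A.~Elisseeff, T.~Evgeniou, and M.~Pontil. Stability of randomized learning algorithms. \emph{JMLR}, 6:55--79, 2005.

\bibitem{jackknife} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani. Predictive inference with the jackknife+. \emph{Annals of Statistics}, 49:486--507, 2021. arXiv:1905.02928.

\bibitem{kutin} S.~Kutin and P.~Niyogi. Almost-everywhere algorithmic stability and generalization error. In \emph{UAI}, 2002. arXiv:1301.0579.

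\bibitem{cortes} C.~Cortes, M.~Mohri, and A.~Rostamizadeh. Algorithms for learning kernels based on centered alignment. \emph{JMLR}, 13:795--828, 2012. arXiv:1203.0550.

\bibitem{dwork} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9:211--407, 2014.

\bibitem{foster} D.~J. Foster, S.~Greenberg, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan. Hypothesis set stability and generalization. In \emph{NeurIPS}, 2019. arXiv:1904.04755.

\bibitem{soloff} J.~A. Soloff, R.~F. Barber, and R.~Willett. Bagging provides assumption-free stability. \emph{JMLR}, 25, 2024. arXiv:2301.12600.

\bibitem{samworth} R.~F. Barber and R.~J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.

\bibitem{eaton} E.~Eaton, S.~Goel, M.~Hussing, M.~Kearns, A.~Roth, S.~B. Sengupta, and J.~Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.

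\bibitem{lei} J.~Lei. A modern theory of cross-validation through the lens of stability. arXiv:2505.23592, 2025.

\bibitem{russo} L.~Russo. On the critical percolation probabilities. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 56:229--237, 1981.

\end{thebibliography}

\end{document}
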